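# Superexponential growth of the number of geodesics on an open set in the Carnot group with the growth vector (2,3,5,8)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the free Carnot group of rank 2 and step 4. Let $\mathcal N(q,L)$ be the number of normal geodesics of length at most $L$ from the identity to $q$. We prove that $\mathcal N(q,L)\ge \exp(cL\log L)$ for all $q$ in a nonempty open set and all large $L$. Such growth on an open set is impossible on a complete Riemannian manifold of bounded curvature.

We also show that $\mathcal N(q,L)\le\exp(C_qL^2)$ for almost every $q$ and all $L\ge1$, and that almost every point of another open set is reached by only finitely many normal geodesics.

The geodesics we construct project to curves oscillating about a hyperbola. They are found by shooting through the separatrix of a slowly varying pendulum.

## 1. Introduction

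This paper concerns a counting question for the $(2,3,5,8)$-problem of Sachkov [1]. The question has three forms.

*(1) Geometric form.* Fix two points in the plane. Prescribe the area and the first and second moments enclosed by a curve joining them and its chord. How many normal extremals of length at most $L$ does this isoperimetric problem have?

*(2) Algebraic form.* Let $G$ be the simply connected free nilpotent Lie group of step 4, with orthonormal generators $X_1,X_2$. How fast does the number $\mathcal N(q,L)$ of unit-speed normal geodesics from $\mathrm{Id}$ to $q$ of length at most $L$ grow? The geodesics need not be minimizing.

*(3) Optimal control form.* How many normal extremal trajectories of the system $\dot q=u_1X_1+u_2X_2$, with quadratic cost, satisfy given boundary conditions and a given bound on the cost?

The following results lead to this question.

- Sachkov [1] observed chaos numerically in the vertical subsystem of the geodesic flow; see also [2]. Lokutsievskiy and Sachkov [3] proved Liouville nonintegrability. Since $G$ is noncompact, these results do not produce geodesics with a common endpoint.
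- In step 2, generic points are joined by finitely many geodesics if the rank exceeds the corank [4]. For generic structures and generic vertical endpoints, the number of critical manifolds grows at most polynomially [4]. Lerario and Rizzi [5] gave two-sided bounds in the contact case and raised the general question of generic finiteness.
- On a complete Riemannian manifold of bounded curvature, the integral of the counting function over endpoints grows at most exponentially, by the Berger–Bott formula [6]. On compact manifolds, Mañé [7] identified the growth rate of its average over pairs of points with the topological entropy.

Our main result, Theorem 2, is that
$$\mathcal N(q,L)\ge \exp(cL\log L)$$
for all $q$ in a nonempty open subset of $G$ and all large $L$. We know of no earlier exponential lower bound for this function on a Carnot group.

Several ideas in the proof have earlier sources. The case of dilations in identity (2) below was used by Le Donne and Paddeu [8]. Adiabatic motion along the zero line of a magnetic field is familiar in physics [9], and separatrix crossing was studied by Neishtadt [10]. Shooting by counting the swings of a pendulum appears in [11], and clusters of fast oscillations appear in [12]. Our topological lemma is a version of the cutting-surface argument of [13]. We prove the estimates that we need.

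In Sec. 2 we pass to plane curves and prove the upper bound and the finiteness statement. In Sec. 3 we describe geodesics that follow a hyperbola. In Sec. 4 we compute their endpoints. In Sec. 5 we solve the boundary conditions exactly and count the solutions. Sec. 6 lists open questions.

## 2. Plane curves and their moments

This section contains the planar form of the problem and the estimates from above.

### 2.1. Endpoints and geodesics

Write $z=(x,y)=x+iy$, and let $\mathcal P$ be the space of real polynomials in $x,y$ of degree at most 2. In the model of [1], the last six coordinates of a horizontal curve are integrals of polynomial 1-forms along its projection. The differentials of these forms are $1,x,y,x^2/2,xy,y^2/2$ times $dx\wedge dy$.

For a plane curve $\gamma$ from $z_0$ to $z_1$, define $M_\gamma\in\mathcal P^*$ by
$$M_\gamma(P)=\oint\omega,\qquad d\omega=P\,dx\wedge dy,$$
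where $\gamma$ is closed by its chord. For fixed $z_0$, the pair $(z_1,M_\gamma)$ gives global coordinates for the endpoint $q$ of the lift of $\gamma-z_0$.

By the Hamiltonian system in [1], the unit-speed normal geodesics are the lifts of the solutions of
$$\ddot z=iB(z)\dot z,\qquad |\dot z|=1,\qquad B\in\mathcal P. \tag{1}$$

### 2.2. An identity for affine vector fields

Let $V$ be an affine vector field. Along a solution of (1) we have $B\det(V,\dot z)=-\langle V,\ddot z\rangle$. Hence
$$\int_\gamma B\det(V,dz)=\int\langle DV\,\dot z,\dot z\rangle\,dt-\langle V,\dot z\rangle\Big|_{\rm ends}. \tag{2}$$
The form on the left has differential $\operatorname{div}(BV)\,dx\wedge dy$. So for any curve $\gamma$, the left side is a bilinear form $H_q(B,V)$ that depends only on $q$, and does so polynomially. Both of its arguments range over six-dimensional spaces.

The form $H_q$ is nondegenerate outside a proper algebraic subset $Z\subset G$. To see this, note that on the graph of $y=\sin x$ the functions $B$ and $\det(V,dz)/dx$ span two six-dimensional spaces of analytic functions. On a short arc where the Wronskians do not vanish, both are Chebyshev systems. Their pairing is then nondegenerate, since
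$$\det\Big(\int a_ib_j\Big)=\frac1{6!}\int\det a_i(x_l)\,\det b_j(x_l)\,dx_1\cdots dx_6 .$$

### 2.3. Upper bounds

**Theorem 1.**

1. *For almost every $q\in G$ there is $C_q$ such that $\mathcal N(q,L)\le\exp(C_qL^2)$ for all $L\ge1$.*
2. *Almost every point of some nonempty open subset of $G$ is joined to $\mathrm{Id}$ by finitely many normal geodesics.*

*Proof.* (1) Let $K\subset G\setminus Z$ be compact. By (2), a geodesic of length at most $L$ ending in $K$ has $\|B\|\le CL$. Thus $|\nabla B|\le CL^2$ along it.

Write $\dot z=e^{i\theta}$. In the variational equation, $L|\delta z|+|\delta\theta|$ grows at an exponential rate $O(L)$. So the map $(\theta(0),B,t)\mapsto q$ has Jacobian at most $\exp(CL^2)$. The area formula gives $\int_K\mathcal N(q,L)\,dq\le\exp(C'L^2)$. Markov's inequality and the Borel–Cantelli lemma, applied over integers $L$, prove (1).

(2) Let $\Sigma$ be the set of $q$ for which there are $B\ne0$ and a symmetric matrix $S\ge0$ with
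$$B(z_0)=B(z_1)=0,\qquad H_q(B,V)=\operatorname{tr}(DV\,S)\quad\text{for all affine }V. \tag{3}$$
Normalizing $\|B\|=1$ shows that $\Sigma$ is closed.

Suppose that $q\notin Z$ is reached by geodesics of lengths $L\to\infty$, with curvatures $Lb_L$. By (2), along a subsequence $b_L\to B\neq0$, and the second condition in (3) holds with $S=\lim L^{-1}\int\dot z\otimes\dot z\,dt$. We show that $q\in\Sigma$.

Assume $B(z_0)\ne0$. As long as $|b_L|\ge|B(z_0)|/2$, integration by parts gives
$$\int e^{il\theta}dt=O\Big(L^{-1}+L^{-1}\int(1+|z|)\,dt\Big),\qquad l=1,2.$$
For $l=1$, Gronwall's inequality shows that $z$ is bounded. Then $\int e^{2i\theta}dt=O(1)$, and (2) with $V=i\nabla b_L$ shows that $b_L^2$ changes by $O(1/L)$. These estimates therefore hold on the whole geodesic. They give $B(z_1)=B(z_0)$ and $S=I/2$.

Taking divergence-free fields $V$, we get $\int_\gamma B\,dP=0$ for all $P\in\mathcal P$. As $q\notin Z$, this determines $B$ up to a factor. But the form $\int_\gamma B\,dP$ is skew on the five-dimensional space $\{P(z_0)+P(z_1)=0\}$, so it has a kernel there. This space is complementary to the constants, so the kernel contains $B$. Hence $B(z_1)=-B(z_0)$, a contradiction.

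Thus $B(z_0)=0$, and likewise $B(z_1)=0$. Outside $Z\cup\Sigma$, the lengths of the geodesics to $q$ are therefore bounded, and so are their polynomials $B$. By Sard's theorem, almost every such point has finitely many geodesics.

It remains to show that $\Sigma\ne G$. Take $z_0,z_1$ on the hyperbola $y^2-x^2=1$, with different values of $x^2$. Let $M_0$ vanish on $x,y,xy$ and take the values $1,1,2$ on $1,x^2,y^2$. If (3) were solvable for all moments $tM_0$, then letting $t\to\infty$ would give a solution with $M_0(\operatorname{div}(BV))$ in place of $H_q$.

Translations and the rotation force this $B$ into $\operatorname{span}(1,x^2,y^2)$. So $B$ is a nonzero multiple of $y^2-x^2-1$. Then $S$ is a nonzero multiple of $\operatorname{diag}(-1,2)$, contradicting $S\ge0$. ∎

*Remark.* In the Cartan group $B$ is affine. The three Killing fields in (2) then bound $B$ for generic $q$, and the field $V=z$ bounds the length. So almost every point of that group has finitely many normal geodesics, as in the Heisenberg group.

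## 3. Geodesics near a hyperbola

Here we study (1) for
$$B=\lambda b,\qquad b=\tfrac12(\beta y^2-\alpha x^2-1),\qquad \alpha,\beta\in[\tfrac12,2],\qquad \Lambda/2\le\lambda\le2\Lambda,$$
as $\Lambda\to\infty$. All estimates are uniform in these parameters. Put
$$\delta=\Lambda^{-c_0},\qquad \mu=\delta^2,$$
where $c_0\in(0,1/8)$ is a sufficiently small constant.

### 3.1. Reduction to a pendulum

Let $\Gamma=\{y=y_\Gamma(x)\}$ be the upper branch of $b=0$. We work in the domain
$$\Omega=\{y>0,\ |b|\le1/4,\ |x|\le\delta\Lambda\}.$$
Let $A$ be the Hessian of $b$, and set
$$g=|\nabla b|,\quad n=\frac{\nabla b}g,\quad e=-in=\frac{(\beta y,\alpha x)}g,\quad k=\langle Ae,n\rangle=\frac{\alpha\beta(\alpha+\beta)xy}{g^2}.$$
In $\Omega$ we have $g\asymp1+|x|$, $e_1\asymp1$ and $\partial_eg=k$. Also $|k|\asymp1$ for $|x|\ge1$.

Write $\dot z=\exp(i\varphi)\,e$. Then
$$\dot\varphi=\lambda b+\langle A\dot z,e\rangle/g,\qquad \dot b=g\sin\varphi,\qquad \dot g=k\cos\varphi+\langle An,n\rangle\sin\varphi .$$
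Introduce the fast time $d\tau=\sqrt{\lambda g}\,dt$, and denote $d/d\tau$ by a prime. Put
$$\varepsilon=\lambda^{-1/2}g^{-3/2},\qquad p=\varphi',\qquad m=p^2/4+\cos^2(\varphi/2).$$
With $a=2\langle Ae,e\rangle+\langle An,n\rangle$, differentiation gives
$$\begin{aligned}
p'&=\sin\varphi+\tfrac12\varepsilon p\,(k\cos\varphi-a\sin\varphi)+O(\varepsilon^2),\\
m'&=\tfrac14\varepsilon p^2(k\cos\varphi-a\sin\varphi)+O(\varepsilon^2|p|),\\
z'&=\varepsilon g\exp(i\varphi)\,e,\qquad b=p\sqrt{g/\lambda}+O(1/(\lambda g)).
\end{aligned}\tag{4}$$
The coefficients $\log g,\log\varepsilon,k,a,e$ have $\tau$-derivatives $O(\varepsilon)$, and $\log(1/\varepsilon)\asymp\log\Lambda$. While $m$ is bounded, $b=o(1)$ and the distance to $\Gamma$ is $O(\varepsilon g)$.

We call $\varphi''=\sin\varphi$ the *frozen pendulum*. Its separatrix is $m=1$. The reflection
$$z(t)\mapsto(-x(-t),y(-t)) \tag{5}$$
maps solutions to solutions, and sends $(\varphi,p)$ to $(-\varphi,p)$.

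We use the following terms.

- A *swing* is a moment when $\varphi\equiv\pi\pmod{2\pi}$. Its *sign* is the sign of $p$. While $m>0$, swings are transversal and depend continuously on the solution.
- A *gap* is the $t$-time between consecutive swings.
- A *rest* is an interval of $t$-length at least 1, without interior swings, on which $|m-1|\le1/2$ at some moment.

### 3.2. Motion near the separatrix

**Lemma 1.**

1. *If $\mu\le|m-1|\le1/2$ at some moment, then the nearest swings on both sides occur within $\tau$-time $O(\log\Lambda)$. Between them $m$ changes by $o(\mu)$.*
2. *On a rest, $|m-1|<\mu$. Moreover $\varphi=O(\mu)$ modulo $2\pi$, except during $\tau$-time $O(\log\Lambda)$ at each end.*

*Proof.* Under the hypothesis of (1), the frozen pendulum reaches $\varphi\equiv\pi$ transversally in time $O(\log(1/\mu))$, in both time directions. It does so in at least one direction if $|m-1|\le\mu$ and $\operatorname{dist}(\varphi,2\pi\mathbb Z)\ge\mu$. During such a time, (4) differs from the frozen pendulum by $O(\varepsilon\mu^{-C})$, by Gronwall's inequality. This is $o(\mu)$ if $c_0$ is small. Both statements follow. ∎

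During a rest, then, the curve moves to the right along $\Gamma$ with almost unit speed.

Fix a small constant $\eta>0$. Consider a swing with $|x|\ge1$ and $|m-1|\le2\mu$, and put $\zeta=|k|\varepsilon$ there. Let $m^-$ and $m^+$ be the values of $m$ at the nearest earlier and later moments with $\operatorname{dist}(\varphi,2\pi\mathbb Z)=\eta$.

**Lemma 2.**

1. *The difference $m^+-m^-$ has the sign of $-x$, and its modulus lies in $[0.6\zeta,0.7\zeta]$.*
2. *If $|m^+-1|\ge\zeta/10$, then the next swing occurs within $\tau$-time $O(\log\Lambda)$. It has the opposite sign if $m^+<1$ and the same sign if $m^+>1$. Its value $m^-$ differs from the present $m^+$ by at most $\zeta/100$. The analogous statement holds backward in time.*

*Proof.* (1) The passage takes bounded $\tau$-time, and $|p|=2\sin(\varphi/2)+o(1)$ during it. By (4),
$$m^+-m^-=\frac\varepsilon2\int_\eta^{2\pi-\eta}\sin\frac\varphi2\,(k\cos\varphi-a\sin\varphi)\,d\varphi+o(\varepsilon)=-\Big(\frac23+O(\eta^2)+o(1)\Big)k\varepsilon .$$

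(2) Shift $\varphi$ by a multiple of $2\pi$. Follow the solution while $|\varphi|\le\eta$, $|m-m^+|\le\zeta/100$, and the elapsed $\tau$-time is at most $\log^2\Lambda$. We have $p^2=4(m-1)+4\sin^2(\varphi/2)$.

If $m^+>1$, then $p^2\ge c(\varepsilon+\varphi^2)$, so $\varphi$ crosses $[-\eta,\eta]$ monotonically. If $m^+<1$, then $|\varphi|\ge c\sqrt\varepsilon$ and $|p|\le|\varphi|$. Hence $\varphi''=(1+o(1))\sin\varphi$, so $|\varphi|$ is convex and returns to $\eta$.

In both cases the time is $O(\log(1/\varepsilon))$, the variation of $\varphi$ is at most $2\eta$, and $|p|\le2\eta$. By (4), $m$ changes by $O(\varepsilon\eta^2+\varepsilon^2)$. For small $\eta$ this is less than $\zeta/100$, so the solution does leave through $|\varphi|=\eta$. It then swings in bounded $\tau$-time. The backward statement follows from (5). ∎

### 3.3. The averaged system

Let $I_0(m),I_1(m),I_2(m)$ be the $\tau$-integrals of $1,\cos\varphi,\sin^2\varphi$ between consecutive swings of the frozen pendulum. Integration by parts and the relation $\partial p/\partial m=2/p$ give
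$$\int p^2\cos\varphi\,d\tau=-I_2,\qquad \frac{dI_2}{dm}=-2I_1 .$$
For $m<1$ we have $I_1=2(K-2E)$, in terms of complete elliptic integrals. So $I_1$ has a single zero $m_*\in(0,1)$ and is negative below it. It is positive above $m_*$, including for $m>1$.

The function $I_2$ is positive and continuous on $(0,\infty)$, and $I_2=2\pi m+O(m^2)$ near $0$. Near $m=1$, the functions $I_0,I_1$ are $O(|\log|m-1||)$ and their derivatives are $O(|m-1|^{-1})$.

Over two consecutive gaps, the integrals of $\sin\varphi$, $\sin\varphi\cos\varphi$ and $p^2\sin\varphi$ vanish. Averaging (4) therefore gives
$$\frac{dx}{d\sigma}=\frac{e_1I_1(m)}{\sqrt g},\qquad \frac{dm}{d\sigma}=-\frac{kI_2(m)}{4g^{3/2}},\qquad \frac{dt}{d\sigma}=\frac{I_0(m)}{\sqrt g}. \tag{6}$$
The coefficients are evaluated on $\Gamma$, and $\sigma$ represents the number of swings divided by $\sqrt\lambda$. System (6) has the first integral $I_2(m)/\sqrt g$.

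To compute endpoints we shall need the vector function
$$f=\Big(1,\ \ \dot x^2-\dot y^2,\ \ \frac{2\dot y\,(\dot y+\dot x\,dy_\Gamma/dx)}{\beta\,(y+y_\Gamma)^2}\Big), \tag{7}$$
which is bounded in $\Omega$. Let $\bar f(x,m)$ be its frozen time average on $\Gamma$.

**Lemma 3.** *Let $X\ge1$, and consider an arc of (6) that starts from the values of $x,m,t$ at a swing. Assume that:*

- *its $\sigma$-length is $O(X^{3/2})$;*
- *along it $g\asymp X$, $m\asymp1$, $|m-1|\ge\mu/2$ and $|x|\le\delta\Lambda/2$;*
- *$|m-1|$ is bounded away from zero outside at most two subarcs, on which $|x|\ge1$.*

*Let $c_0$ be small, depending on the implied constants. Then for even $j$, the values of $(x/X,m,t/X)$ at the $j$-th following swing differ by $o(\mu)$ from those on the arc at $\sigma=j/\sqrt\lambda$. For $X=1$, the same holds for $\int f\,dt$ and $\int\bar f\,dt$.*

*The signs of the swings alternate if $m<1$ and agree if $m>1$. The $\tau$-times between swings lie between a positive constant and $O(\log\Lambda)$.*

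*Proof.* Use the variables $x/X,\ m,\ t/X,\ \sigma/X^{3/2}$. Compare with the frozen pendulum as in Lemma 1. This gives the last assertions. It also shows that two swings perform one Euler step for (6), of size $h=2\lambda^{-1/2}X^{-3/2}$ and with local error $O(h^2\mu^{-C})$.

In the $\mu/4$-neighbourhood of the arc, the local Lipschitz constant is $O(1+|m-1|^{-1})$. Its integral along the arc is $O(\log(1/\mu))$, because $m$ moves with speed $\asymp1$ on the two subarcs. The discrete Gronwall inequality bounds the total error by $O(h\mu^{-C'})=o(\mu)$. ∎

For $s>0$, consider the solution of (6) that leaves $(x,m)=(s,1)$ into the region $m<1$. While $x>0$, the energy $m$ decreases. The point moves to the right until $m=m_*$, and then to the left. By the first integral it crosses $x=0$ with $m>0$. By symmetry it ends at $(-s,1)$. We call this solution the *model bounce* and denote its $\sigma$-length by $\Phi(s)$.

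Close the model bounce by the arc of $\Gamma$ from $-s$ to $s$, traversed with $\varphi=0$. Let
$$W(s)=\oint\bar f\,dt\in\mathbb R^3$$
be the integral over this cycle.

The functions $\Phi$ and $W$ are analytic in $(s,\alpha,\beta)$. Indeed, near the ends of the bounce we can take $m$ as the variable and solve the first integral for $x$. The integrands are then analytic in the parameters, locally uniformly in $m$, with majorant $O(|\log(1-m)|)$.

### 3.4. Small oscillations

**Lemma 4.** *There is a small constant $m_0>0$ with the following property. Suppose that $m\in[m_0/2,m_0]$ at a point with abscissa $x_*\in[1,\delta\Lambda/2]$. Then the solution moves to $x=-x_*$ with $-\dot x\asymp1$. On the way, $m/\sqrt g$ stays within a factor 2 of its initial value, and the swings alternate at $\tau$-intervals $\asymp1$.*

*Proof.* Let $g_*$ be the initial value of $g$. As long as the bound on $m/\sqrt g$ holds and $x\ge-x_*$, we have $\varepsilon\le m\le3m_0$ and $-\dot x\asymp1$. Put $\psi=\varphi-\pi$. By (4),
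$$p'=-\psi+O(m^{3/2}),\qquad (\psi p)'=2p^2-4m+O(m^2),$$
$$m'=-\tfrac14\varepsilon kp^2+O(\varepsilon m^{3/2}),\qquad (\log g)'=-\varepsilon k+O(\varepsilon\sqrt m).$$
The first equation gives the assertion about swings. The others give
$$\Big(\log\frac m{\sqrt g}+\frac{\varepsilon k\psi p}{8m}\Big)'=O(\varepsilon\sqrt m).$$
The second term in the bracket is $O(\varepsilon)$. Moreover
$$\int\varepsilon\sqrt m\,d\tau=\int\frac{\sqrt m}{g}\,dt\le C\sqrt{m_0}\int_{-x_*}^{x_*}\Big(\frac g{g_*}\Big)^{1/4}\frac{dx}g\le C'\sqrt{m_0}.$$
For small $m_0$ this improves the assumed bound, which therefore persists. ∎

### 3.5. Bounces

We distinguish two ranges of a positive abscissa $X$. It is *near* if it lies in a fixed compact subset of $(3,\infty)$. It is *far* if $X/(\mu\Lambda)$ lies in a fixed compact subset of $(0,\infty)$. In the far case, the constants in Lemmas 5 and 6 do not depend on that subset once $\Lambda$ is large.

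**Lemma 5.** *Let a swing at $x=X$, near or far, end a rest. Number the swings from this one, with times $t_1<t_2<\cdots$. There is an integer $J$ such that:*

1. *swings $1,\dots,J$ alternate and have gaps $o(1)$, and $m=1+O(\varepsilon)$ at swing $J$;*
2. *if swing $J+1$ occurs by the time $t_J+1$, then swing $J+2$ exists and has the same sign as swing $J+1$.*

*In the near case, up to errors $O(\mu\log\Lambda)$,*
$$J/\sqrt\lambda=\Phi(X),\qquad x(t_J)=-X,$$
*and $\int_{t_1}^{t_J}f\,dt$ equals the integral of $\bar f$ over the model bounce. In the far case,*
$$J\asymp\Lambda^{1/2}X^{3/2},\qquad -x(t_J)\asymp X,\qquad t_J-t_1=O(X).$$

*Proof.* *Departure.* The first swing ends a rest, so Lemma 2(2), used backward, gives $|m^--1|<\zeta/10$. Hence $m^+\le1-\zeta/2$. By Lemma 2, alternating swings follow, and each lowers $m^+$ by an amount between $\zeta/2$ and $\zeta$. After $O(\mu/\varepsilon)$ swings and $t$-time $O(X\mu\log\Lambda)$, we have $m=1-\mu+o(\mu)$.

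*Middle part, near case.* The point $(x,m)$ now lies on a model bounce with $s=X+O(\mu\log\Lambda)$. By Lemma 3, the solution follows it until $m=1-\mu+o(\mu)$ again. The two omitted ends of the model bounce have $\sigma$-length and duration $O(\mu\log\Lambda)$.

*Middle part, far case.* Lemma 3 applies until $m\in[m_0/2,m_0]$. By the first integral, this happens at $x_*\asymp X$. Lemma 4 carries the solution to $-x_*$. Lemma 3 then applies again until $m=1-\mu+o(\mu)$, where $-x\asymp X$. The total time is $O(X)$. The number of swings is $\asymp\Lambda^{1/2}X^{3/2}$, with the lower bound supplied by the first averaged arc.

*Landing.* Now $x<-2$. By Lemma 2, the swings alternate and raise $m^+$ by amounts between $\zeta/2$ and $\zeta$, for as long as $m^+\le1-\zeta/10$. Let $J$ be the first of these swings with $m^+>1-\zeta/10$. This stage satisfies the same bounds as the departure. We have proved everything except (2).

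Suppose that $t_{J+1}\le t_J+1$. At swing $J+1$ we have $x\le-1$, and $|m-1|<\mu$ by Lemma 1(1). Its value $m^-$ is at least $1-\zeta/5$, since otherwise Lemma 2(2), used backward, would contradict the choice of $J$. So its value $m^+$ is at least $1+0.4\zeta$, and Lemma 2(2) gives (2). ∎

We call the swings $1,\dots,J$ a *bounce*. By Lemma 1(1), $|m-1|<\mu$ from the end of a bounce until the next swing.

### 3.6. Fast rotation

The next lemma allows the ends of a geodesic to lie at distance $\asymp\delta$ from $\Gamma$. This distance is much larger than the averaging errors.

**Lemma 6.** *Let a positive swing at $x=-Y$ end a rest, with $Y$ far, and fix $R>0$. Then the solution crosses the strip $|x|\le R$ within time $O(Y\log\Lambda)$, making only positive swings, with gaps $o(1)$. In the strip, $b\asymp\sqrt{Y/\Lambda}$ and the abscissae of the swings strictly increase.*

*Proof.* As at a departure, $m^+\ge1+\zeta/2$. Lemma 2 gives positive swings until $m=1+\mu+o(\mu)$. Lemma 3 then brings the solution to $m=m_1+o(1)$, where $m_1$ is a large constant. This takes time $O(Y)$ and happens at $g=g_*\asymp Y$.

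Continue while $mg$ stays within a factor 2 of $m_1g_*$ and $x\le R+1$. Put $\rho=2\sqrt m$. Then $\varepsilon\rho=o(1)/g^2$, and $b\asymp\sqrt{Y/\Lambda}=o(1)$ by (4). So the solution stays in $\Omega$.

Integrate (4) with respect to $\varphi$ from one swing to the next. During this turn the coefficients vary by $O(\varepsilon/\rho)$, and
$$p=\sqrt{\rho^2-2-2\cos\varphi}+O(\varepsilon),$$
with $\rho$ frozen. Writing $\chi=\rho^{-2}+\varepsilon\rho$, we obtain
$$\Delta z=\frac{\pi\varepsilon g}{\rho^3}\big(e+O(\chi)\big),\qquad \Delta\log m=-\frac{\pi\varepsilon}{\rho^3}\big(k+O(\chi)\big),\qquad \Delta t\asymp\frac{\varepsilon g}\rho .$$
Thus $\Delta x>0$ and $\Delta\log(mg)=O(\chi\,\Delta x/g)$. These increments sum to $O(1/m_1)+o(1)$, so the bound on $mg$ persists if $m_1$ is large. Finally, $\Delta t\asymp(Y/g)\,\Delta x$, which sums to $O(Y\log\Lambda)$. ∎

### 3.7. Prescribing the number of swings

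Consider a continuous family of solutions indexed by a segment. The parameters $\alpha,\beta,\lambda$ may vary along it. A continuously varying swing *sweeps* a segment $I$ if it always ends a rest, and its abscissa stays in $I$ and takes both end values.

**Lemma 7.** *Let swing 1 sweep a segment of near or far abscissae. Suppose that $J>N$ for one member of the family and $J<N$ for another. Let $I'\subset(-\infty,C\mu\Lambda]$ be a segment lying to the right of all the points $x(t_J)+2$. Then on some subfamily $J=N$, swings $1,\dots,N+1$ alternate, and swing $N+1$ sweeps $I'$.*

*Proof.* Let $\mathcal R$ be the set of members for which swings $1,\dots,N+1$ exist and alternate, with
$$t_{j+1}-t_j<1\quad(j<N),\qquad d:=t_{N+1}-t_N<\delta\Lambda/2 .$$
By Lemma 5, these conditions imply $N\le J$, even if the inequalities are not strict. Consequently the first $N-1$ gaps are $o(1)$, and up to $t_{N+1}$ the solution stays inside $\Omega$ with $m\ge\varepsilon$. By transversality, $\mathcal R$ is open and the non-strict conditions hold on its closure. At a boundary point of $\mathcal R$ we must therefore have $d=\delta\Lambda/2$.

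The member with $J>N$ lies in $\mathcal R$ and has $d=o(1)$. The member with $J<N$ does not lie in $\mathcal R$. So along some subfamily, $d$ passes from $1$ to $\delta\Lambda/2$ without dropping below $1$.

On this subfamily $J=N$, and the last gap is a rest. By Lemma 1(2), $x(t_{N+1})$ passes from at most $x(t_J)+1$ to at least $c\delta\Lambda\gg\mu\Lambda$. A further restriction gives the claim. ∎

## 4. The endpoint map

In this section we express endpoints through the integrals $W(s)$, and check that the resulting finite-dimensional model is nondegenerate.

### 4.1. A formula for the moments

Let $\kappa_0$ be the hyperbola $y^2-x^2=1$. Fix two points $z_j=(\sinh w_j,\cosh w_j)$ on it, with $0<w_0<w_1$.

A nearby hyperbola $\kappa$ is described by five parameters: $\alpha,\beta$ and a rigid motion. We use the notation of Sec. 3 in its principal coordinates, writing $b_\kappa$ when necessary. Let $\gamma_\kappa$ be the path that goes vertically from $z_0$ to $\Gamma$, then along $\Gamma$, then vertically to $z_1$. Put $\mathcal A(\kappa)=M_{\gamma_\kappa}$.

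Consider the five forms $b\det(V,dz)$ with $V=(1,0),(0,1),(y,0),(x,0),(0,y)$, together with the form $(y-y_\Gamma)\,dx$. Their differentials have the densities
$$-\alpha x,\quad \beta y,\quad -\alpha xy,\quad b-\alpha x^2,\quad b+\beta y^2,\quad -1, \tag{8}$$
which form a basis of $\mathcal P$.

For any curve $\gamma$, define $D_\gamma\in\mathcal P^*$ on this basis by the integrals of the six forms over $\gamma-\gamma_\kappa$. By Stokes' theorem,
$$M_\gamma=\mathcal A(\kappa)+D_\gamma\qquad\text{if $\gamma$ joins $z_0$ to $z_1$.} \tag{9}$$

For $v\in\mathbb R^3$, let $Q_\kappa v\in\mathcal P^*$ take the values
$$0,\quad0,\quad0,\quad\frac{v_1+v_2}2,\quad\frac{v_1-v_2}2,\quad v_3$$
on the basis (8). The last three polynomials in (8) sum to $4b$, so
$$(Q_\kappa v)(b)=(v_1+v_3)/4. \tag{10}$$

**Lemma 8.** *Let $\gamma\subset\Omega$ be a solution arc with bounded endpoints. Suppose that $b=O(\delta)$ at these endpoints and at $z_0,z_1$. Then*
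$$D_\gamma=Q_\kappa\Big(\frac1\lambda\int f\,dt\Big)+O(\mu).$$

*Proof.* The six integrals over $\gamma_\kappa$ are $O(\delta^2)$. By (2), the first five integrals over $\gamma$ equal, up to $O(1/\lambda)$,
$$0,\quad 0,\quad \frac1\lambda\int\dot x\dot y\,dt,\quad \frac1\lambda\int\dot x^2dt,\quad \frac1\lambda\int\dot y^2dt .$$
For $V=(\beta y,\alpha x)$ we have $\det(V,dz)=db$. So (2) also gives
$$\frac{\alpha+\beta}\lambda\int\dot x\dot y\,dt=\frac{b^2}2\Big|_{\rm ends}+O(1/\lambda)=O(\mu).$$
Finally, $\ddot y=\lambda b\dot x$ implies
$$(y-y_\Gamma)\dot x=\frac{2\ddot y}{\lambda\beta(y+y_\Gamma)}.$$
Integration by parts shows that the sixth integral is $\lambda^{-1}\int f_3\,dt+O(1/\lambda)$. ∎

### 4.2. Independence of the cycle integrals

**Lemma 9.** *For $\alpha=\beta=1$ there are $s_1^0,s_2^0,s_3^0>3$ such that the vectors $W(s_i^0)$ are linearly independent, and $\Phi$ and $\Phi^2(W_1+W_3)$ have nonzero derivatives at each $s_i^0$.*

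*Proof.* On $\Gamma$ put $\rho=x/y$. We have $e=(y,x)/g$, and $g^{-2}$ times the arclength element is $d\omega=d\rho/\sqrt{1-\rho^4}$. Averaging (7) gives
$$g^2\bar f_2=1-2\frac{I_2}{I_0},\qquad g^2\bar f_3=\rho^2+\frac{1-3\rho^2}2\,\frac{I_2}{I_0}.$$

Let $s\to\infty$. The part of the model bounce with $m\ge m_0$ has $g\asymp s$ and duration $O(s)$. It contributes $O(1/s)$ to $W_2$ and $W_3$. On the remaining part, the first integral gives $m=r\sqrt g+O(g/s)$ with a number $r\asymp s^{-1/2}$. There $I_2/I_0=2m+O(m^2)$, and the time per unit arclength is $I_0/|I_1|=1+m+O(m^2)$.

Adding the arc with $\varphi=0$, we obtain
$$W_2=2\int d\omega-3r\int\sqrt g\,d\omega+O\Big(\frac{\log s}s\Big),$$
$$3W_3-W_2=2\int(3\rho^2-1)\,d\omega+6r\int(1-\rho^2)\sqrt g\,d\omega+O\Big(\frac{\log s}s\Big).$$
All integrals are over $(-1,1)$ and converge. Also $\int(3\rho^2-1)\,d\omega>0$, since the density of $\omega$ increases with $|\rho|$.

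Thus $W_2$ approaches a positive limit from below, and $3W_3-W_2$ approaches a positive limit from above. These two functions are therefore not proportional. Since $W_1\to\infty$, the functions $W_1,W_2,W_3$ are linearly independent. Both $\Phi$ and $\Phi^2(W_1+W_3)$ tend to infinity, so they are nonconstant. By analyticity, a generic triple has the required properties. ∎

### 4.3. The model endpoint map

For $(\kappa,\ell)$ near $(\kappa_0,1)$, define $s_i(\kappa,\ell)$ near $s_i^0$ by
$$\sqrt\ell\;\Phi_\kappa(s_i)=\Phi_{\kappa_0}(s_i^0).$$
For $\nu\in\mathbb R^3$, put
$$\mathcal M(\kappa,\ell,\nu)=\mathcal A(\kappa)+Q_\kappa\Big(\frac1\ell\sum_{i=1}^3\nu_iW_\kappa\big(s_i(\kappa,\ell)\big)\Big).$$
This will approximate the moments of a geodesic with $\lambda=\ell\Lambda$ that makes about $\nu_i\Lambda$ bounces departing near $s_i^0$.

**Lemma 10.** *There is $\nu^0$ with positive components such that both maps*
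$$(\kappa,\nu)\mapsto\big(\mathcal M(\kappa,1,\nu),\,b_\kappa(z_0),\,b_\kappa(z_1)\big),\qquad (\kappa,\ell)\mapsto\mathcal M(\kappa,\ell,\nu^0)$$
*have invertible differentials, at $(\kappa_0,\nu^0)$ and $(\kappa_0,1)$ respectively.*

*Proof.* Identify a variation of $\kappa_0$ with the restriction $h$ to $\Gamma$ of the variation of $b_\kappa$. This identifies the tangent space with the five-dimensional space $\mathcal P|_\Gamma$. The normal displacement is $-h/g$. In the parameter $w$ of $(\sinh w,\cosh w)$, the arclength element is $g\,dw$. So, up to a fixed sign,
$$d\mathcal A(h)(P)=\int_{w_0}^{w_1}Ph\,dw .$$
Hence $d\mathcal A$ is injective, and its image is the annihilator of $b$.

Consider the first map at $\nu=0$, and a vector in the kernel of its differential. Its component $h$ vanishes at $w_0,w_1$ and is orthogonal to $x,y,xy$. As $\exp(2w)h$ is a polynomial of degree at most 4 in $\exp w$, a nonzero $h$ has at most two sign changes in $(w_0,w_1)$.

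For $w>0$, $\sinh w$ is a strictly convex function of $\tanh w$. So some nonzero function
$$P=\cosh w\,(c_1+c_2\tanh w+c_3\sinh w)\in\operatorname{span}(y,x,xy)$$
has exactly these sign changes. This contradicts orthogonality, so $h=0$. The variation of $\nu$ then vanishes by Lemma 9. Thus the first differential is invertible at $\nu=0$, and hence for all small $\nu$.

Next, $1/\ell=\Phi(s_i)^2/\Phi(s_i^0)^2$ at $\kappa_0$. By (10) and Lemma 9, $(\partial_\ell\mathcal M)(b)$ is a nonzero linear function of $\nu$. Choose a positive vector $\nu$ on which it does not vanish. At $\nu^0=t\nu$, the second Jacobian equals $ct+O(t^2)$ with $c\ne0$. Take $t>0$ small. ∎

## 5. Counting geodesics

We now solve the boundary conditions exactly.

### 5.1. A topological lemma

**Lemma 11.** *Let $F_1,F_2\subset[-1,1]^d$ be closed, and suppose that $F_i$ meets every path joining the faces $w_i=\pm1$. Let $\phi_3,\dots,\phi_d$ be continuous functions on $F_1\cap F_2$, with $w_j\phi_j>0$ wherever $|w_j|=1$. Then these functions have a common zero in $F_1\cap F_2$.*

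*Proof.* We use the Poincaré–Miranda theorem: $d$ continuous functions on the cube, with $w_j\phi_j\ge0$ wherever $|w_j|=1$, have a common zero.

For $i=1,2$, put $\phi_i=-\operatorname{dist}(\cdot,F_i)$ on the components of the complement of $F_i$ that meet the face $w_i=-1$. Put $\phi_i=\operatorname{dist}(\cdot,F_i)$ elsewhere. The theorem applied to $\phi_1,\phi_2,w_3,\dots,w_d$ shows that $F_1\cap F_2\ne\emptyset$.

For $j\ge3$, extend $\phi_j$ continuously to the cube and add $Cw_j\operatorname{dist}(w,F_1\cap F_2)$. For large $C$ the sign conditions hold on the whole faces. Apply the theorem again. ∎

### 5.2. The main theorem

**Theorem 2.** *There are a nonempty open set $U\subset G$ and constants $c,L_0>0$ such that*
$$\mathcal N(q,L)\ge\exp(cL\log L)\qquad\text{for all } q\in U,\ L\ge L_0 .$$

*Proof.* Rotations and homotheties preserve the class of equations (1) and act transitively on nonzero chords. So it suffices to treat curves from $z_0$ to $z_1$ with moments $M$ in a small neighbourhood of $\mathcal M(\kappa_0,1,\nu^0)$. Fix such an $M$, and let $\Lambda$ be large.

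*Step 1. The parameter box.* By Lemma 10, there are $\kappa_*$ near $\kappa_0$ and $\nu$ near $\nu^0$ with
$$\mathcal M(\kappa_*,1,\nu)=M,\qquad b_{\kappa_*}(z_0)=b_{\kappa_*}(z_1)=\delta .$$
Let $M'$ range over the cube of half-side $c_1\delta$ centred at $M$. By the same lemma, the equation $\mathcal M(\kappa,\ell,\nu)=M'$ determines $(\kappa,\ell)$ near $(\kappa_*,1)$ as a uniformly Lipschitz function of $M'$. If $c_1$ is small, then
$$\delta/2\le b_\kappa(z_j)\le2\delta,\qquad j=0,1. \tag{11}$$

Put $\lambda=\ell\Lambda$. For $|u|,|v|\le\eta$, take the solution with
$$x(0)=0,\qquad \varphi(0)=\frac{u+v}2,\qquad p(0)=\frac{u-v}2 .$$
The equation for $\dot\varphi$ determines $y(0)$ near $\Gamma$ uniquely and continuously. The reflection (5) exchanges $u$ and $-v$.

We add four auxiliary variables,
$$Y_\pm\in[\mu\Lambda/K,\ K\mu\Lambda],\qquad \xi_\pm\in[-R,R].$$
Here $R=|z_0|+|z_1|+2$. The constant $K$ is so large that Lemma 6 gives $b<\delta/2$ at the smallest value of $Y$ and $b>2\delta$ at the largest. The variables $M',u,v,Y_\pm,\xi_\pm$ fill a 12-dimensional box.

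*Step 2. Itineraries.* Take $n=\sum_i\lfloor\nu_i\Lambda\rfloor$ indices, and assign type $i$ to $\lfloor\nu_i\Lambda\rfloor$ of them. An *itinerary* is a sequence of integers $N_1,\dots,N_n$ such that
$$\big|N_j-\sqrt\Lambda\,\Phi_{\kappa_0}(s_i^0)\big|\le\Lambda^{1/4}\qquad\text{if $j$ has type $i$.} \tag{12}$$
There are at least $\Lambda^{n/4}\ge\exp(c\Lambda\log\Lambda)$ itineraries. Fix one.

For $j$ of type $i$, let $\mathcal I_j$ be a fixed small segment around $s_i^0$ on which $d\Phi/ds\ne0$. We take the neighbourhood containing $M$ small in comparison with these segments. By Lemma 5, a bounce departing from one end of $\mathcal I_j$ has $J>N_j$, and a bounce departing from the other end has $J<N_j$.

Put $\mathcal I_{n+1}=[K_1\mu\Lambda,K_1^2\mu\Lambda]$, with a large constant $K_1$. By Lemma 5, bounces departing from this segment end to the left of $-K\mu\Lambda-2$. Also, their values of $J$ at the right end exceed twice those at the left end. Choose $N_{n+1}$ strictly between these two sets of values, with $N_1+\dots+N_{n+1}$ even.

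Let $F_+$ be the set of points of the box whose forward solution stays in $\Omega$ up to swing number $N_1+\dots+N_{n+1}+1$ and satisfies the following conditions.

- These swings alternate, starting with a positive one.
- They form successive blocks of sizes $N_1,\dots,N_{n+1},1$. Gaps inside blocks are at most 1. The gap before each block is at least 1, the first being measured from $t=0$.
- For $j\le n+1$, block $j$ starts at an abscissa in $\mathcal I_j$. The last swing is at $x=-Y_+$.

The last swing is positive, by parity. By Lemma 5 and induction, each of the first $n+1$ blocks is a complete bounce, and the long gaps are rests. So for fixed $\Lambda$, the total time is bounded and $m$ is bounded away from zero. The swings are therefore uniformly transversal, and $F_+$ is closed.

*Step 3. The set $F_+$ meets every path from the face $u=\eta$ to the face $u=-\eta$.* On the face $u=\eta$, both $\varphi(0)$ and $p(0)$ are nonnegative, with sum $\eta$. So the first swing is positive and occurs in bounded $\tau$-time. On the face $u=-\eta$, it is negative.

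By Lemma 1(1), $m$ stays near 1 until the first swing. Hence its time $t_1$ is continuous, and its sign is constant, as long as $t_1<\delta\Lambda/2$. Along the path, $t_1$ must therefore pass from $o(1)$ to $\delta\Lambda/2$ while the swing remains positive. So on a subpath, the first swing sweeps $\mathcal I_1$.

Now apply Lemma 7 $n+1$ times. We obtain a subpath on which the blocks are as prescribed and the last swing sweeps $[-K\mu\Lambda,-\mu\Lambda/K]$. At some point of this subpath, its abscissa equals $-Y_+$.

Define $F_-$ in the same way for the reflected solution, with $n=0$ and with $Y_-$ in place of $Y_+$. This set is closed and meets every path joining the faces $v=\pm\eta$.

*Step 4. Boundary conditions.* On $F_+$, Lemma 6 applies after the last prescribed swing. Interpolate $x$ linearly between the subsequent swings, and let $T_+$ be the first time at which the interpolant equals $\xi_+$. The interpolant is strictly increasing in the strip $|x|\le R+1$. So $T_+$ is continuous on $F_+$, and $x(T_+)=\xi_++o(1)$. Define $T_-$ on $F_-$ in the same way, using the reflected solution.

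On $F_+\cap F_-$, let $\gamma$ be the solution restricted to $[-T_-,T_+]$. Since $\Lambda^{-1/4}\le\mu$, Lemma 5 and (12) show that each bounce of type $i$ departs at
$$x=s_i(\kappa,\ell)+O(\mu\log\Lambda).$$
Cut the adjacent rests at $x=0$. By Lemmas 1 and 5, each near bounce, with its two pieces of rest, contributes $W_\kappa(s_i)+O(\mu\log\Lambda)$ to $\int f\,dt$. By Lemmas 5 and 6, the remainder of $\gamma$ lasts $O(\mu\Lambda\log\Lambda)$. So $\gamma$ has length at most $C\Lambda$, and Lemma 8 gives
$$\mathcal A(\kappa)+D_\gamma=M'+O(\mu\log\Lambda)=M'+o(\delta). \tag{13}$$

Consider the following ten scalar equations on $F_+\cap F_-$:
$$\mathcal A(\kappa)+D_\gamma=M,$$
$$x(T_+)=x(z_1),\qquad x(-T_-)=x(z_0),$$
$$b(z(T_+))=b(z_1),\qquad b(z(-T_-))=b(z_0).$$
In each equation, the difference of the two sides has strictly opposite signs on one pair of faces:

- for the first six, on the faces of $M'$, by (13);
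- for the next two, on the faces of $\xi_\pm$;
- for the last two, on the faces of $Y_\pm$, by (11) and the choice of $K$.

Lemma 11 gives a solution. In the half-plane $y>0$, the values of $x$ and $b$ determine a point. So $\gamma$ joins $z_0$ to $z_1$, and $M_\gamma=M$ by (9).

*Step 5. Different itineraries give different geodesics.* By (4), the curvature of $\gamma$ changes sign, so $\gamma$ does not lie on a conic. Hence $\gamma$ determines the polynomial $B$ in (1), and therefore its own swings. The numbers of swings between successive gaps of length at least 1 are, in order, the size of the backward far bounce and then $N_1,\dots,N_{n+1}$. So $\gamma$ determines its itinerary.

We have found at least $\exp(c\Lambda\log\Lambda)$ geodesics of length at most $C\Lambda$, uniformly in $M$. Taking $\Lambda=L/C$ completes the proof. ∎

## 6. Conclusion

The number of normal geodesics from the identity is finite almost everywhere on one open subset of $G$, and grows superexponentially with length on another. The following questions remain open.

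1. Is $L\log L$ the true order of $\log\mathcal N(q,L)$ for almost every $q\in U$? Theorem 1 gives only the upper bound $L^2$.
2. Which points are reached by normal geodesics of unbounded length? Outside $Z$, condition (3) is necessary.
3. Does superexponential growth on an open set occur in every free Carnot group of rank 2 and step at least 5?
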